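\documentclass[a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title[Population size versus population structure]{Optimal population structures in a cultural evolution model: exponential gains for copying, bounded gains for averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

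\begin{abstract}
Whether a small, well organized group can know as much as a large one is a central question in the study of cumulative culture. We answer it in the model of [S.~Billiard, M.~Derex, L.~Maisonneuve and T.~Rey, arXiv:1911.05482]. For small innovations, the accuracy of knowledge at equilibrium is measured by an exponent, which is of order $N$ in a fully connected population of $N$ individuals. We determine its supremum over all weighted directed networks, up to universal constants. If individuals learn from one example at a time, the supremum is of order $2^N$. If they learn from two or more, it is linear in $N$. The exponential gain persists for rare innovations of any size: the best structure holds the wrong one of two concepts with a probability that is doubly exponentially small in $N$. Finally, we show that the largest effective population size of a weighted graph under death--Birth updating is $2^{N/2+O(\log N)}$. Earlier examples reached $3N/2$.
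\end{abstract}

\maketitle

\section{Introduction}

\subsection{On population size and population structure}

An influential hypothesis in evolutionary anthropology is that the knowledge a group can maintain is limited by its size \cite{Henrich,Powell}. Experiments show that the pattern of connections also matters \cite{DerexBoyd}, and simulations suggest that its effect depends on the way individuals learn \cite{Barkoczi}. One would like to know how far structure can replace size. Comparing particular networks cannot settle this, since the answer requires a bound valid for all of them.

Billiard, Derex, Maisonneuve and Rey \cite{BDMR}, building on \cite{CSZ}, introduced a model in which the question can be posed precisely. Each individual repeatedly fits a function to $m$ examples. Some examples are her own innovations. The others come from neighbors, chosen according to a structure matrix and to their credibility. These authors proved convergence to a consensus for large samples and without innovation, and observed the creation of knowledge numerically. They proposed their model as a tool for studying structured populations of different sizes.

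We show that the answer depends sharply on $m$. When $m=1$, learning is copying, and a suitable hierarchy of $N$ individuals is as accurate as a fully connected population of size of order $2^N$. No network does better. When $m\ge2$, the fit sometimes averages two examples, and no network gains more than a constant factor over the fully connected one.

The closest earlier results belong to evolutionary graph theory. Allen et al.\ \cite{Allen} defined the effective size of a graph under death--Birth updating, and found graphs on which it approaches $3N/2$. We know of no larger example; see also \cite{Svoboda}, and \cite{Sharma} for the effect of graphs on long-run fitness. Our hierarchies use the mechanism of \emph{nested hysteresis}, which Owen and Horowitz \cite{Owen} discovered in models of molecular binding. There the transition rates may be chosen separately for every configuration. Here they must all come from one fixed network of pairwise influences.

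\subsection{Outline of the paper}

Section \ref{sec:model} presents the model and defines its knowledge exponent. In Section \ref{sec:small}, we show that this exponent governs the equilibrium when innovations are small, and we optimize it over all structures. This gives our main result, Theorem \ref{th:main}. Section \ref{sec:appl} treats innovations of arbitrary size (Theorem \ref{th:two}) and death--Birth updating on graphs (Theorem \ref{th:dB}).

\section{Presentation of the mathematical model}\label{sec:model}

We use the following notation.
\begin{itemize}
\item The canonical basis of $\R^N$ is $(\one_i)$, and $\osc z=\max_i z_i-\min_i z_i$.
\item For a stochastic matrix $A=(a_{jl})$ and $z\in\R^N$,
\[
w^A_j(z)=(Az)_j-z_j,\qquad \Var^A_j(z)=\sum_l a_{jl}\big(z_l-(Az)_j\big)^2 .
\]
The associated covariance is $\Cov_j^A$. We omit $A$ when it is the structure matrix $\Gamma$.
\item A quadratic or bilinear form on $\R^N$ is \emph{shift-invariant} if adding a constant vector to any argument leaves it unchanged.
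\end{itemize}

\subsection{Knowledge, structure and credibility}

The set of experiences is $\EE=\{1,\dots,n\}$ and the set of concepts is $\R$. Individual $i\in\{1,\dots,N\}$, where $N\ge3$, carries a knowledge-like function $k_i:\EE\to\R$. We write $k=(k_1,\dots,k_N)$ and $k(e)=(k_i(e))_i\in\R^N$.

\begin{definition}
A \emph{structure matrix} is an irreducible stochastic matrix $\Gamma=(\gamma_{ij})$ with positive diagonal. Its invariant probability vector is denoted by $\pi$. We call $\pi_i$ the \emph{influence} of $i$, and $\gamma_{ii}$ her \emph{inertia}.
\end{definition}

\begin{definition}\label{def:L}
The \emph{likelihood landscape} is $L(e,c)=\exp(-U_e(c))$, where $U_e\ge0$ is of class $C^2$ and $c_0\le U_e''\le1/c_0$ for some $c_0>0$. Put $U(f)=\sum_eU_e(f(e))$. The \emph{credibility} of $j$ is $\prod_eL(e,k_j(e))=\exp(-U(k_j))$, and the \emph{social learning matrix} $\Lambda$ has entries
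\[
\lambda_{ij}=\frac{\gamma_{ij}\exp(-U(k_j))}{\sum_l\gamma_{il}\exp(-U(k_l))}.
\]
\end{definition}

Multiplying a row of $\Gamma$ by a constant does not change $\Lambda$, so taking $\Gamma$ stochastic is only a normalization.

\subsection{Dynamics}

Fix a sample size $m\ge1$, a proportion $\tau\in(0,1)$ of individual learning, a positive probability vector $\nu$ on $\EE$, and an innovation size $\sigma\in(0,1]$. At each step, every individual $i$ draws $m$ examples $(e,c)$, all draws being independent.
\begin{itemize}
\item With probability $1-\tau$, the draw is \emph{social}: $e$ is uniform, $j$ is chosen with probability $\lambda_{ij}$, and $c=k_j(e)$.
\item With probability $\tau$, it is an \emph{innovation}: $e$ has law $\nu$, and $c=k_i(e)+\sigma\xi$ with $\xi$ standard Gaussian.
\end{itemize}
She then makes a least-squares fit. Thus her new concept $k_i'(e)$ is the mean of the concepts drawn with $e$. If $e$ was not drawn, then $k'_i(e)=k_i(e)$. This defines a Markov chain $(k^t)$ with kernel $P$. An \emph{equilibrium} is an invariant probability measure of $P$.

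\begin{rem}
This is the model of \cite{BDMR} in the setting of its Test 3, where $U_e(c)=(c-1)^2$, with the following conventions. Every experience is regarded as conceptualized, so the concept $0$ has no special status and the law $\nu$ is fixed. The credibility floor $c_{\min}$ is zero. The parsimony factor equals $1$, since $k_j(\EE)$ has Lebesgue measure zero. The minimizer is not specified in \cite{BDMR} on experiences absent from the sample, and we keep the previous value.
\end{rem}

We call \emph{pattern} the list of discrete choices made in one step: the type of each draw, its experience, and the individual observed. Given the pattern,
\begin{equation}\label{eq:pattern}
k'(e)=A_e\,k(e)+\text{noise},
\end{equation}
where $A_e$ is a stochastic matrix. The noise variables, indexed by $(i,e)$, are independent centered Gaussians of variance at most $\sigma^2$.

Let $K$ be the number of draws of one individual that concern $e$, and let $K'$ be the number of social draws among them. With $0/0=0$, set
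\[
b=\E\frac{K'}{K},\qquad b'=\E\Big(\frac{K'}{K}\Big)^2,\qquad a=\E\frac{K'}{K^2},\qquad s=\E\frac{K-K'}{K^2}.
\]
These numbers do not depend on $N$, $\Gamma$ or $k$, and $b^2\le b'\le b$. Here and below, we add an index $e$ only when needed. Given $k$, the new concepts $k'_i(e)$ are independent over $i$, and conditioning on $(K,K')$ gives
\begin{equation}\label{eq:moments}
\begin{aligned}
\E\,k'_i(e)&=k_i(e)+b\,w_i^\Lambda(k(e)),\\
\Var k_i'(e)&=a\Var_i^\Lambda(k(e))+(b'-b^2)\,w_i^\Lambda(k(e))^2+s\sigma^2 .
\end{aligned}
\end{equation}

\begin{definition}
The \emph{blending rate} is $\delta=1-a/b=1-\E[1/K\mid K\ge1]$.
\end{definition}

The variable $K$ is binomial with parameters $m$ and $(1-\tau)/n+\tau\nu_e$. Hence $\delta=0$ if $m=1$, $0<\delta<1$ if $m\ge2$, and $\delta\to1$ as $m\to\infty$.

\subsection{The knowledge exponent}

Let $P_0$ be the kernel obtained by setting $\Lambda=\Gamma$ and $\sigma=0$. Under $P_0$, the vector $z^t=k^t(e)$ is a Markov chain, which we call the \emph{neutral process}. We write $\E_i$ for its expectation when $z^0=\one_i$. This describes the fate of a unit innovation made by $i$.

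Choose a map $\phi$ of $\{1,\dots,N\}$ with $\gamma_{i\phi(i)}>0$ for all $i$, $\phi(1)=1$ and $\phi^N\equiv1$. The \emph{merging pattern} for $e$ is the one in which all draws of each $i$ are social, concern $e$, and observe $\phi(i)$. After $N$ consecutive merging patterns, everybody agrees on $e$. So the neutral process, whose oscillation never increases, reaches a consensus $z^\infty$ in a time with geometric tails.

For a shift-invariant quadratic form $q$, we may therefore define
\[
\langle q\rangle=\sum_{i=1}^N\E_i\sum_{t\ge0}q(z^t).
\]

\begin{definition}
Put $u_j=\langle\Var_j\rangle$ and $v_j=\langle w_j^2\rangle$. The \emph{knowledge exponent} of $\Gamma$ for the experience $e$ is
\[
\beta=\frac{2V}{D},\qquad\text{where}\quad V=b\sum_j\pi_ju_j,\qquad D=\sum_i\E_i\big[(z^\infty)^2\big].
\]
\end{definition}

Both $V$ and $D$ are positive. The first measures the diversity on which credibility can act. The second measures the random displacement of the consensus.

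\section{The case of small innovations: the best population structures}\label{sec:small}

We first show that $\beta$ determines the equilibrium. We then prove two upper bounds, one for averaging and one for copying, and construct networks that match both.

\subsection{Knowledge at equilibrium}

\begin{prop}\label{prop:gibbs}
Fix $\Gamma$, $m$ and $\tau$. For every $\sigma\in(0,1]$ there is an equilibrium. As $\sigma\to0$, any family of equilibria $\mu_\sigma$ converges weakly to the law of $(f,\dots,f)$, where $f\in\R^n$ has density proportional to
\[
\prod_{e\in\EE}L(e,f(e))^{\beta_e}.
\]
\end{prop}

Laws of this form are classical in population genetics \cite{Lande,Sella}. The proof uses the method of perturbed test functions \cite{Kushner}.

\begin{proof}
Constants $c,C>0$ do not depend on $\sigma$ or $k$.

\smallskip\noindent\textit{Step 1: tightness.}
Let $H(k)=\sum_{e,i}\pi_iU_e(k_i(e))/b_e$. We have $\E A_e=(1-b_e)I+b_e\Lambda$. By \eqref{eq:pattern}, the bounds on $U_e''$ and $\pi\Gamma=\pi$,
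\begin{equation}\label{eq:lyap}
PH-H\le-S+C\sigma^2,\qquad S=\sum_{i,j}\pi_i(\gamma_{ij}-\lambda_{ij})U(k_j).
\end{equation}
For $\gamma_{ij}>0$, the number $y_{ij}=\log(\gamma_{ij}/\lambda_{ij})$ differs from $U(k_j)$ by a term independent of $j$. Hence $S=\sum\pi_i\gamma_{ij}y_{ij}(1-\exp(-y_{ij}))$. Let $\psi(y)=\min(y^2,|y|)$. Since $y(1-\exp(-y))\ge\psi(y)/2$ and $\gamma_{ii}>0$,
\[
S\ge c\,\psi\big(U(k_i)-U(k_j)\big)\qquad\text{whenever }\gamma_{ij}>0 .
\]

Let $G(k)=\max_{i,e}|U_e'(k_i(e))|$, take $(i,e)$ attaining the maximum, and take $j\ne i$ with $\gamma_{ij}>0$. By symmetry, assume $U'_e(k_i(e))\ge0$. With probability $(\tau\nu_e)^m$, all draws of $i$ are innovations on $e$, and then $k_i'(e)=k_i(e)+\sigma\xi/\sqrt m$. By convexity, the values of $U(k_i')$ on $\{0\le\xi\le1\}$ and on $\{\xi\ge2\}$ are at least $\sigma G/\sqrt m$ apart. As $k_j'$ is independent of $k_i'$, we get $PS\ge c\psi(\sigma G)\ge c\sigma^2\psi(G)$. Thus
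\[
P^2H-H\le\sigma^2\big(C-c\,\psi(G)\big).
\]

Summing over time gives $\limsup_T T^{-1}\sum_{t<T}P^t\psi(G)\le C$ from every initial state. The sublevel sets of $G$ are compact and $P$ is Feller, so the time-averaged laws have limit points, and these are equilibria. Truncating $\psi(G)$ and applying Fatou's lemma gives $\int\psi(G)\,d\mu_\sigma\le C$ for every equilibrium. The family $(\mu_\sigma)$ is therefore tight.

\smallskip\noindent\textit{Step 2: approximate consensus.}
Start the chain from $\mu_\sigma$. Let $T=\lceil\sigma^{-2}\rceil$ and $\zeta=\inf\{t:H(k^t)>R\}$. By \eqref{eq:lyap}, $H(k^t)+C\sigma^2(T-t)$ is, given $k^0$, a nonnegative supermartingale up to time $T$. Together with tightness, this gives
\[
\PP(\zeta\le T)\le\epsilon_R,
\]
where $\epsilon_R$ does not depend on $\sigma$ and tends to $0$ as $R\to\infty$. From now on, constants may depend on $R$.

On the compact set $\{H\le R\}$, each merging pattern has probability at least $c$. In one step, $\osc k(e)$ increases by at most twice the largest absolute value of the noise. So $X_t=\osc k^t(e)\,\one_{\{t<\zeta\}}$ satisfies
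\[
\|X_{t+N}\|_{L^3}\le(1-c^N)^{1/3}\|X_t\|_{L^3}+C\sigma .
\]
With $d=\max_e\osc k(e)$, it follows that
\[
\E[d_t^3;\,t<\zeta]\le C\exp(-ct)\,\E[d_0^3;\,0<\zeta]+C\sigma^3 .
\]
Take $t=T$, use stationarity, and let $\sigma\to0$ and then $R\to\infty$. This shows that $d\to0$ in probability under $\mu_\sigma$. For fixed $R$ we then have $\E[d_0^3;\,0<\zeta]\to0$, and hence
\begin{equation}\label{eq:cubic}
\E\sum_{t<T\wedge\zeta}(d_t^3+\sigma^3)\longrightarrow0\qquad(\sigma\to0).
\end{equation}

\smallskip\noindent\textit{Step 3: averaging.}
Put $\bar k=\sum_i\pi_ik_i$. Let $q(k)$ be a shift-invariant bilinear form evaluated at $(k(e),k(e'))$. Set $\bar q=s_e\langle q\rangle_e$ if $e=e'$, and $\bar q=0$ otherwise. We claim that, for every bounded Lipschitz function $g$,
\begin{equation}\label{eq:average}
\E\sum_{t<T\wedge\zeta}g(\bar k^t)\big(q(k^t)-\sigma^2\bar q\big)\longrightarrow0 .
\end{equation}

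The series $\hat q=\sum_{t\ge0}P_0^tq$ defines a form of the same kind, and $P_0\hat q-\hat q=-q$. On $\{H\le R\}$, the laws of the pattern under $P$ and $P_0$ are at total variation distance $O(d)$. The noise in \eqref{eq:pattern} contributes exactly $\sigma^2\bar q$ to $P\hat q$. Therefore $\Psi(k)=g(\bar k)\hat q(k)$ satisfies
\[
P\Psi-\Psi=-g(\bar k)(q-\sigma^2\bar q)+O(d^3+\sigma^3)\qquad\text{on }\{H\le R\}.
\]
Sum this up to $T\wedge\zeta$ on the event $\{\zeta>0\}$. The errors vanish by \eqref{eq:cubic}. So do the boundary terms, since $|\Psi|\le Cd^2$ and $\E[d_0^3+d_{T\wedge\zeta}^3;\,\zeta>0]$ is at most a constant times the left side of \eqref{eq:cubic}. This proves \eqref{eq:average}.

\smallskip\noindent\textit{Step 4: identification of the limit.}
On $\{H\le R\}$,
\[
\lambda_{ij}=\gamma_{ij}\Big(1-\nabla U(\bar k)\cdot\big(k_j-\textstyle\sum_l\gamma_{il}k_l\big)+O(d^2)\Big).
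\]
The increment $\Delta=\bar k'-\bar k$ thus satisfies $\E|\Delta|^3=O(d^3+\sigma^3)$ and
\begin{align*}
\E\Delta(e)&=-b_e\sum_{e'}U'_{e'}(\bar k(e'))\sum_i\pi_i\Cov_i(k(e),k(e'))+O(d^3),\\
\E\Delta(e)\Delta(e')&=B_{ee'}(k)+\one_{\{e=e'\}}\,s_e\sigma^2\sum_i\pi_i^2+O(d^3).
\end{align*}
Here $B_{ee'}$ is the same second moment under $P_0$, and is a form as in Step 3. Under $P_0$, the process $\pi\cdot z^t$ is a martingale, so $\sum_i\pi_i^2+\langle B_{ee}\rangle_e=D_e$.

For $F\in C_c^\infty(\R^n)$, Taylor's formula, \eqref{eq:cubic} and \eqref{eq:average} now give
\[
\E F(\bar k^{T\wedge\zeta})-\E F(\bar k^0)=\sigma^2\,\E\sum_{t<T\wedge\zeta}\mathcal LF(\bar k^t)+o(1),
\qquad
\mathcal L=\sum_es_e\Big(\frac{D_e}2\,\partial_e^2-V_eU_e'\,\partial_e\Big).
\]
By stationarity, $\limsup_{\sigma\to0}|\int\mathcal LF(\bar k)\,d\mu_\sigma|\le(2\|F\|_\infty+\|\mathcal LF\|_\infty)\epsilon_R$, and $R$ is arbitrary.

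Every limit point of $(\mu_\sigma)$ is therefore the law of some $(f,\dots,f)$ with $\E\mathcal LF(f)=0$ for all $F\in C_c^\infty$. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, such a law of $f$ is invariant for the diffusion generated by $\mathcal L$, whose coefficients are Lipschitz. The coordinates of this diffusion are independent Langevin diffusions with strongly convex potentials. Its unique invariant law has density proportional to $\exp(-\sum_e\beta_eU_e(f(e)))$.
\end{proof}

In the rest of this section, the experience $e$ is fixed.

\subsection{The loss of diversity through averaging}

That blending destroys the variance needed by selection is an old observation \cite{Fisher,BoydRicherson}. On a network it takes the form of an exact identity.

\begin{lemma}\label{lem:budget}
Let $\bar v=\sum_j\pi_jv_j$ and $r_j=1+au_j+(b'-b^2)v_j$. Then
\begin{gather}
1=D+\delta V+(b-b')\bar v,\label{eq:budget}\\
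D=\sum_j\pi_j^2r_j,\qquad V+b(1-b)\bar v=\sum_j\pi_jr_j-D.\label{eq:r}
\end{gather}
\end{lemma}

\begin{proof}
Let $z^2$ be the vector $(z_j^2)$. We have $(\Gamma z^2)_j=\Var_j+(z_j+w_j)^2$. By \eqref{eq:moments}, one step of the neutral process satisfies
\[
\E(z_j')^2-z_j^2=b\big((\Gamma z^2)_j-z_j^2\big)-(b-a)\Var_j-(b-b')w_j^2 .
\]
Multiply by $\pi_j$ and sum over $j$, which removes the first term on the right. Summing over time and over the initial states $\one_i$ gives \eqref{eq:budget}.

The increments of the martingale $\pi\cdot z^t$ have conditional variance $\sum_j\pi_j^2\Var z_j'$. This gives the formula for $D$. The last identity follows from \eqref{eq:budget} and the definition of $r_j$.
\end{proof}

\begin{prop}\label{prop:upper}
Let $\iota=\min_i\gamma_{ii}$. For every $m\ge1$,
\begin{equation}\label{eq:pibounds}
\iota\Big(\frac1{\max_i\pi_i}-1\Big)\le\beta\le2\Big(\frac1{\min_i\pi_i}-1\Big).
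\end{equation}
If $\gamma_{ij}=1/N$ for all $i,j$, then $\beta=2(N-1)/(2-b)$. If $m\ge2$, then for every $\Gamma$,
\begin{equation}\label{eq:ceiling}
\beta\le\frac2\delta\Big(\frac1{\sum_i\pi_i^2}-1\Big)\le\frac{2(N-1)}\delta .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:r}, $(V+b(1-b)\bar v)/D$ lies between $1/\max\pi_i-1$ and $1/\min\pi_i-1$. Since $\Var_j\ge\gamma_{jj}w_j^2$, we have $0\le b\bar v\le V/\iota$. This gives \eqref{eq:pibounds}.

If $\gamma_{ij}=1/N$, then $\sum_j\pi_jw_j^2=\sum_j\pi_j\Var_j$. So $b\bar v=V$, and $(2-b)V/D=N-1$.

Finally, Lemma \ref{lem:budget} gives $\delta V\le1-D$ and $D\ge\sum_i\pi_i^2\ge1/N$, which proves \eqref{eq:ceiling}.
\end{proof}

\subsection{An upper bound for copying}

When $m=1$, identity \eqref{eq:budget} reduces to $D=1$ and says nothing about $V$. We use instead that the neutral process stays in $\{0,1\}^N$. The martingale $M_t=\pi\cdot z^t$ then takes few values, and we can bound its local time near each of them.

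For a finite union of intervals $J\subset[0,1]$, let $\Phi_J(y)=\int_J(y-x)_+\,dx$. This function is nonnegative and convex, with $\Phi_J(0)=0$ and $\Phi_J''=\one_J$. Starting from $\one_i$, the limit $M_\infty$ equals $1$ with probability $\pi_i$, and $0$ otherwise. Hence
\begin{equation}\label{eq:localtime}
\sum_i\E_i\big[\Phi_J(M_\infty)-\Phi_J(M_0)\big]\le\Phi_J(1)=\int_J(1-x)\,dx .
\end{equation}

\begin{prop}\label{prop:copy}
If $m=1$, then $\beta<2^{N+2}$ for every structure matrix.
\end{prop}

\begin{proof}
Order the individuals so that $\pi_1\ge\dots\ge\pi_N$. Fix $j$ and let
\[
J=\bigcup_{I\subset\{1,\dots,j-1\}}\big[\pi(I),\ \pi(I)+\pi_j+\dots+\pi_N\big].
\]
This set is symmetric about $1/2$, so
\[
\Phi_J(1)=\tfrac12|J|\le\tfrac12\,2^{j-1}(N-j+1)\pi_j .
\]

Consider one step $z\to z'$, and condition on $y=\sum_{i\ne j}\pi_iz'_i$, which is independent of $z_j'$. The interval $[y,y+\pi_j]$ is contained in $J$, so $\Phi_J$ is quadratic on it. Thus
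\[
\E\Phi_J(y+\pi_jz_j')=\E\Phi_J(y+\pi_j\E z_j')+\tfrac12\pi_j^2\Var z_j'
\ge\Phi_J(\pi\cdot z)+\tfrac12\pi_j^2\,b\Var_j(z).
\]
The inequality follows from Jensen's inequality and from \eqref{eq:moments} with $a=b$.

Sum over time and over the initial states. By \eqref{eq:localtime}, $b\pi_ju_j\le2^{j-1}(N-j+1)$. Summing over $j$ gives $V\le2^{N+1}-N-2$, and $\beta=2V$.
\end{proof}

\subsection{Hierarchical populations}

Our networks have large inertia, in which case $\beta$ is given by a simple linear system. Let $Q=(q_{jl})$ be an irreducible rate matrix with invariant probability $\pi$. Consider the equations
\begin{equation}\label{eq:system}
\sum_{i\ne j}q_{ji}(t_{il}-t_{jl}-\delta t_{ij})+\sum_{i\ne l}q_{li}(t_{ij}-t_{jl}-\delta t_{il})=-1\qquad(j\ne l),
\end{equation}
in the unknowns $t_{jl}=t_{lj}$, with $t_{jj}=0$.

\begin{lemma}\label{lem:inertia}
Suppose that \eqref{eq:system} has a unique solution, and let $\Gamma=I+\varepsilon Q$. As $\varepsilon\to0$,
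\[
V\to V_Q:=2\sum_{j\ne l}\pi_jq_{jl}t_{jl},\qquad D\to1-\delta V_Q .
\]
\end{lemma}

\begin{proof}
The forms $F_{jl}(z)=(z_j-z_l)^2$, $j<l$, are a basis of the shift-invariant quadratic forms. We have $2(z_j-z_l)(z_i-z_j)=F_{il}-F_{jl}-F_{ij}$ and $\Var_j=\varepsilon\sum_{i\ne j}q_{ji}F_{ij}+O(\varepsilon^2)$. By \eqref{eq:moments},
\[
P_0F_{jl}-F_{jl}=b\varepsilon\sum_{i\ne j}q_{ji}(F_{il}-F_{jl}-\delta F_{ij})+b\varepsilon\sum_{i\ne l}q_{li}(F_{ij}-F_{jl}-\delta F_{il})+O(\varepsilon^2).
\]
By telescoping, $\langle P_0F_{jl}-F_{jl}\rangle=-\sum_iF_{jl}(\one_i)=-2$. So the numbers $b\varepsilon\langle F_{jl}\rangle/2$ solve a system whose coefficients converge to those of \eqref{eq:system}, and they converge to $t_{jl}$. This gives the limit of $V$. The form $w_j^2$ is $O(\varepsilon^2)$, so $v_j=O(\varepsilon)$. The limit of $D$ follows from \eqref{eq:budget}.
\end{proof}

\begin{definition}
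Let $1\le p\le N-2$ and $x>1$. The \emph{hierarchy of depth $p$} is the star with hub $0$, leaves $l=1,\dots,N-1$, and rates
\[
q_{0l}=x^{-\min(l,p)},\qquad q_{l0}=\omega_l=x^{-2\min(l,p)} .
\]
The leaves $l<p$ are the \emph{juniors}. The other $h=N-p$ leaves are the \emph{elders}.
\end{definition}

The higher the rank of a leaf, the less often the hub listens to her, and the greater her inertia. Her influence is $\pi_l=\pi_0x^{\min(l,p)}$.

\begin{prop}\label{prop:star}
Define $\kappa_0=1$ and $\kappa_l=\delta+(1-\delta)\kappa_{l-1}/2$. For the hierarchy of depth $p$,
\[
\lim_{x\to\infty}\ \lim_{\varepsilon\to0}\ \beta(I+\varepsilon Q)=\frac{2(N-1-p)}{\kappa_p}.
\]
\end{prop}

\begin{proof}
Write $\theta=1-\delta$ and $t_l=t_{0l}$. For two distinct leaves $i$ and $l$, equation \eqref{eq:system} is equivalent to
\[
t_{il}-t_l=\frac{1+\omega_l(t_i-t_l)-\delta(\omega_it_i+\omega_lt_l)}{\omega_i+\omega_l}.
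\]
Multiply the equation for the pair $(0,l)$ by $\pi_0$, and use $\pi_0q_{0i}=\pi_i\omega_i$. With sums running over leaves, it becomes
\[
\sum_{i\ne l}\pi_i\omega_i(t_{il}-t_l-\delta t_i)-(1+\delta)(\pi_l+\pi_0)\omega_lt_l=-\pi_0 .
\]
Set
\[
y_l=\pi_l\omega_lt_l,\qquad\chi_{il}=\frac{\omega_i}{\omega_i+\omega_l},\qquad\eta_l=\pi_0+\sum_{i\ne l}\pi_i\chi_{il}.
\]
After eliminating the $t_{il}$, system \eqref{eq:system} is equivalent to
\begin{equation}\label{eq:y}
(1+\delta)\Big(1+\frac{\eta_l}{\pi_l}\Big)y_l=\eta_l+\sum_{i\ne l}\big(\theta-(1+\delta)\chi_{il}\big)y_i,\qquad1\le l\le N-1 .
\end{equation}
Moreover $V_Q=4Y$, where $Y=\sum_ly_l$.

Let $x\to\infty$. Then $\chi_{il}$ tends to $1$, $1/2$ or $0$, according as the rank of $i$ is lower than, equal to or higher than that of $l$. For a junior $l$, we have $\eta_l/\pi_l\to0$. Indeed $\pi_i/\pi_l\to0$ for $0\le i<l$, and $\pi_i\chi_{il}/\pi_l\le q_{0i}/q_{0l}\to0$ for $i>l$. For an elder $l$, we have $\pi_l\to1/h$ and $\eta_l\to(h-1)/(2h)$. The coefficients of \eqref{eq:y} thus converge to those of
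\begin{align}
(1+\delta)y_l&=\theta\sum_{i>l}y_i-2\delta\sum_{i<l}y_i&&(l<p),\label{eq:junior}\\
(1+\delta)\frac{h+1}2\,y_l&=\frac{h-1}{2h}+\Big(\frac\theta2-\delta\Big)\sum_{i\ge p,\ i\ne l}y_i-2\delta\sum_{i<p}y_i&&(l\ge p).\label{eq:elder}
\end{align}

Let $Y_l=\sum_{i>l}y_i$. Equation \eqref{eq:junior} reads $2Y_l=\theta Y_{l-1}+2\delta Y$. Hence $Y_l=\kappa_lY$ for $l<p$. Subtracting two equations \eqref{eq:elder} shows that all elders have the same value $y=\kappa_{p-1}Y/h$. Equation \eqref{eq:elder} then reads $\theta y+2\delta Y=(h-1)/(2h)$, so that
\begin{equation}\label{eq:Y}
4Y=\frac{h-1}{\kappa_p+\delta(h-1)} .
\end{equation}

The limiting system therefore has a unique solution. So does \eqref{eq:y} for large $x$, and its solution converges. By Lemma \ref{lem:inertia}, the limit of $\beta$ is $8Y/(1-4\delta Y)=2(h-1)/\kappa_p$.
\end{proof}

\subsection{Main result}

Let $\beta^*_N$ be the supremum of $\beta$ over all structure matrices of size $N$. By Proposition \ref{prop:gibbs}, it is the supremum of the powers to which $N$ individuals can raise the likelihood at equilibrium.

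\begin{theorem}\label{th:main}
Let $N\ge3$, and let $n$, $\tau$ and $\nu$ be arbitrary.
\begin{enumerate}
\item If all influences are equal, then $\beta\le2(N-1)$. The fully connected population, $\gamma_{ij}=1/N$, has $N-1\le\beta\le2(N-1)$.
\item If $m=1$, then
\[
2^{N-1}\le\beta_N^*\le2^{N+2}.
\]
\item If $m\ge2$, then $\beta_N^*\le2(N-1)/\delta$. Moreover $\beta_N^*\ge N/(3\delta)$ as soon as $N\ge4+2\log_2(1/\delta)$, and
\[
\frac{1+\delta}\delta\le\liminf_{N\to\infty}\frac{\beta^*_N}N\le\limsup_{N\to\infty}\frac{\beta^*_N}N\le\frac2\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (1) and the upper bounds are contained in Propositions \ref{prop:upper} and \ref{prop:copy}. For the lower bounds we use Proposition \ref{prop:star}, in which
\[
\kappa_p=\frac{2\delta}{1+\delta}+\frac{1-\delta}{1+\delta}\Big(\frac{1-\delta}2\Big)^p\le\frac{2\delta}{1+\delta}+2^{-p}.
\]
If $m=1$, then $\kappa_p=2^{-p}$, and we take $p=N-2$. If $m\ge2$ and $N\ge4+2\log_2(1/\delta)$, we take $p=\lceil\log_2(1/\delta)\rceil$. Then $\kappa_p\le3\delta$ and $N-1-p\ge N/2$. The asymptotic bound follows by taking $p=\lceil\log_2N\rceil$.
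\end{proof}

\begin{rem}
The exponent is continuous in $\Gamma$, because it is obtained by inverting $I-P_0$ on a finite-dimensional space. So the theorem also holds for the positive matrices considered in \cite{BDMR}. The hierarchies are reversible, so they can be described by symmetric weights before the rows are normalized.
\end{rem}

\begin{corollary}\label{cor:wise}
Fix $m\ge2$, $n$, $\tau$ and $\nu$. Along a sequence of populations whose inertias are bounded away from zero, $\beta\to\infty$ if and only if $\max_i\pi_i\to0$. For $m=1$ this equivalence fails.
\end{corollary}

\begin{proof}
The equivalence follows from \eqref{eq:pibounds} and \eqref{eq:ceiling}. For $m=1$, hierarchies of depth $N-2$ have $\beta$ close to $2^{N-1}$, while each of the two elders has influence close to $1/2$.
\end{proof}

The condition $\max_i\pi_i\to0$ is the criterion of Golub and Jackson \cite{Golub} for the wisdom of a crowd that pools independent signals by linear averaging.

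\section{Applications}\label{sec:appl}

\subsection{Illustration of the main theorem}

Take $L(e,c)=\exp(-(c-1)^2)$, as in Test 3 of \cite{BDMR}. In the limit law of Proposition \ref{prop:gibbs}, the shared concept $f(e)$ is Gaussian, centered at the true value $1$, with variance $1/(2\beta_e)$.

Suppose that we want this variance to be at most a small number $\epsilon$. A population with equal influences needs at least $1/(4\epsilon)$ members. With $m\ge2$ and the best structure, the number needed is of order $\delta/\epsilon$. With $m=1$ and the best structure, it is $\log_2(1/\epsilon)+O(1)$.

For example, a hierarchy of ten copying individuals approaches $\beta=512$. No population with equal influences and fewer than $257$ members reaches this value. In contrast, for the large samples studied in \cite{BDMR}, $\delta$ is close to $1$ and ten individuals cannot do much better than $\beta=18$.

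\subsection{Innovations of arbitrary size}

The exponential gain does not require small innovations or a smooth landscape. Consider a version of the round \emph{vs.}\ flat Earth example of \cite{BDMR}. There are two concepts, all likelihoods are positive, and $m=1$. An innovation switches the concept with a fixed probability in $(0,1)$. For the experience $e$, the right concept is $r>1$ times as likely as the wrong one.

For $0<\tau<1$ the chain is finite and irreducible. Let $O_\Gamma(r)$ be the limit, as $\tau\to0$, of the equilibrium odds that everybody holds the right concept for $e$.

\begin{theorem}\label{th:two}
For all $N\ge3$ and $r>1$,
\[
r^{2^{N-1}}\le\sup_\Gamma O_\Gamma(r)\le r^{N2^N}.
\]
\end{theorem}

\begin{proof}
\textit{Reduction to a single innovation.}
Suppose that $\tau=0$ and that individuals differ only on $e$. Let $z\in\{0,1\}^N$ mark those who hold a concept of relative likelihood $r$, where now $r>0$ is arbitrary. At each step, each individual $j$ revises her type with probability $b=1/n$. She then takes type $1$ with probability
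\[
\frac{r(\Gamma z)_j}{r(\Gamma z)_j+1-(\Gamma z)_j}.
\]
Let $\rho(r)$ be the probability that type $1$ takes over, starting from one uniformly chosen individual.

For small $\tau$, the chain spends a fraction $O(\tau)$ of its time away from consensus. Watched on consensus states only, it changes the concept of $e$ with probability $c_e\tau\rho(r^{\pm1})+o(\tau)$, where $c_e>0$ does not depend on the state. It changes several concepts with probability $o(\tau)$. As in \cite{Fudenberg}, it follows that
\[
O_\Gamma(r)=\rho(r)/\rho(1/r).
\]

\smallskip\noindent\textit{Upper bound.}
We use the forest formula \cite[Chapter 6, Lemma 3.3]{FW}. Give each spanning forest directed towards the absorbing states the product of its transition probabilities as weight. The probability of absorption at a given state, starting from $z$, is the fraction of the total weight carried by the forests leading from $z$ to that state.

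Multiplying all transitions out of $z$ by $\prod_j(r(\Gamma z)_j+1-(\Gamma z)_j)$ does not change this fraction. It turns every transition probability into a polynomial in $r$ with nonnegative coefficients and degree at most $N$. Thus $\rho=Z_1/Z$, where $Z_1$ and $Z$ have nonnegative coefficients and degree at most $M=N(2^N-2)$. Exchanging the two types shows that the total weight satisfies $Z(r)=r^MZ(1/r)$. For $r>1$ we have $Z_1(r)\le r^{2M}Z_1(1/r)$. Hence $\rho(r)/\rho(1/r)\le r^M$.

\smallskip\noindent\textit{Lower bound.}
Call \emph{star of order $g$} the following continuous-time chain, with hub $0$ and positive parameters $\alpha_l,\omega_l$. When the hub and the leaf $l$ disagree, the hub copies $l$ at rate $\alpha_lr^{\pm g}$, and $l$ copies the hub at rate $\omega_lr^{\pm1}$. The sign is $+$ when the copied type is $1$.

Take $\Gamma=I+\varepsilon Q$ with $q_{0l}=\alpha_l$ and $q_{l0}=\omega_l$. The transition matrix of $z$ is $I+b\varepsilon\mathcal G+O(\varepsilon^2)$, where $\mathcal G$ generates the star of order $1$. So its absorption probabilities converge to those of that star as $\varepsilon\to0$.

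We claim that one additional leaf raises the order from $g$ to $2g+1$. Given parameters $(\alpha_l',\omega_l)_{l\ge2}$, consider the star of order $g$ with
\[
\alpha_1=x^3,\qquad\omega_1=x^2,\qquad\alpha_l=x\alpha_l'\quad(l\ge2),
\]
and let $x\to\infty$. From a state with $z_0\ne z_1$, the first transition gives the hub the type $z_1$, with probability tending to $1$. Now watch the chain only on $\{z_0=z_1\}$. If $z_0=z_1=0$, the hub takes type $1$ at rate $xr^g\sum_{l\ge2}\alpha_l'z_l$. Three things can then happen:
\begin{itemize}
\item the hub reverts, at rate $x^3r^{-g}+O(x)$;
\item leaf $1$ follows the hub, at rate $x^2r$;
\item another leaf changes, at rate $O(1)$.
\end{itemize}
So the pair $\{0,1\}$ takes type $1$ at a rate converging to $r^{2g+1}\sum_{l\ge2}\alpha_l'z_l$, and the third case contributes a rate $O(x^{-2})$. The case $z_0=z_1=1$ is the same with $1/r$ in place of $r$. The rates of the watched chain thus converge to those of the star of order $2g+1$ with hub $\{0,1\}$ and parameters $(\alpha'_l,\omega_l)_{l\ge2}$. That star is absorbed almost surely, so the absorption probabilities converge too. This proves the claim.

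Apply the claim $N-3$ times, starting from $g=1$. We can then approximate any star of order $g=2^{N-2}-1$ with two leaves, simultaneously for $r$ and $1/r$. Give both leaves $\omega_l=1$ and the same $\alpha_l$, and let $\alpha_l\to\infty$. An innovation that starts outside these two leaves dies out with probability tending to $1$. While they disagree, the hub holds types $1$ and $0$ for times in the ratio $r^g:r^{-g}$. So type $1$ wins with limiting odds $r^{g+1}:r^{-g-1}$. Therefore
\[
\rho(r)\longrightarrow\frac2N\cdot\frac1{1+r^{-2^{N-1}}},
\]
and $\rho(r)/\rho(1/r)\to r^{2^{N-1}}$.
\end{proof}

\begin{rem}
The recursion $g\mapsto2g+1$ is the nested hysteresis of \cite{Owen}. The degree count in the upper bound adapts the support bound of the same paper.
\end{rem}

\noindent\textit{Example.} In a complete network with equal ties and large inertia, the number of individuals of type $1$ is a birth and death chain with bias $r^2$. The odds are then $r^{2(N-1)}$. For $N=10$ and $r=1.05$, this population is wrong $29\%$ of the time. A hierarchy of the same ten individuals can be wrong with probability less than $2\cdot10^{-11}$.

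\subsection{Comparison with a model of evolution on graphs}

Consider a connected, weighted, undirected graph on $N$ vertices, without loops. Let $q_{jl}$ be the transition probabilities of its random walk, and $\pi$ its invariant law. Under death--Birth updating, a uniformly chosen vertex copies a neighbor, chosen in proportion to edge weight times fitness. Allen et al.\ \cite{Allen} proved that a uniformly placed mutant of fitness $1+\epsilon$ takes over with probability
\[
\frac1N+\frac{\Neff-2}{2N}\,\epsilon+O(\epsilon^2),\qquad\Neff=1+2\sum_{j\ne l}\pi_jq_{jl}t_{jl}.
\]
Here $(t_{jl})$ is the unique solution of \eqref{eq:system} with $\delta=0$; their coalescence times are $2t_{jl}$. The complete graph has $\Neff=N$, and their Fan graphs approach $\Neff=3N/2$.

Without loops, inertia has to be produced by pairs of vertices. We show that this halves the exponential rate.

\begin{theorem}\label{th:dB}
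For $N\ge5$, the supremum of $\Neff$ over these graphs lies between $\frac38\,2^{N/2}$ and $9N^4\,2^{N/2}$.
\end{theorem}

\begin{proof}
\textit{Lower bound.}
Let $N=2p+3$. Take the hierarchy of depth $p$ with two elders, and rescale time so that $\sum_lq_{0l}=1$. This does not change \eqref{eq:y}, and now $\omega_l\le1/x$. Replace each leaf $l$ by two twins. Join each twin to the hub with weight $\pi_l\omega_l/2$, and join the twins with weight $\pi_l(1-\omega_l)/2$. This is a Fan graph with unequal blades. Each twin has invariant mass $\pi_l/2$ and steps to the hub with probability $\omega_l$.

By uniqueness, the solution of \eqref{eq:system} is invariant under exchanging two twins. The equations for vertices in different blades are those of the hierarchy. The equation for the twins of blade $l$ gives them the value $t_l^*=\omega_lt_l+1/2$. In the equation for the hub and a twin, the hub may now step to the other twin. This adds
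\[
\pi_l\omega_lt^*_l/2=\omega_l(y_l+\pi_l/2)/2
\]
to the right side of \eqref{eq:y}. These new coefficients vanish as $x\to\infty$, so $Y\to2^{p-2}$ by \eqref{eq:Y}. Hence
\[
\Neff=1+4Y+2\sum_l(1-\omega_l)\Big(y_l+\frac{\pi_l}2\Big)\longrightarrow2+3\cdot2^{p-1}.
\]

For $N=2p+4$, attach one more vertex by an edge whose weight tends to $0$. Its invariant mass tends to $0$. System \eqref{eq:system} remains nonsingular in the limit, since two independent continuous-time walks still meet almost surely. So $\Neff$ tends to its value on the original graph. In both cases $3\cdot2^{p-1}\ge\frac38\,2^{N/2}$.

\smallskip\noindent\textit{Upper bound.}
Let $z^t\in\{0,1\}^N$ be the continuous-time voter model in which $j$ copies $l$ at rate $q_{jl}$. Write $\langle F\rangle=\sum_i\E_i\int_0^\infty F(z^t)\,dt$. By Dynkin's formula, the numbers $\langle\one_{\{z_j\ne z_l\}}\rangle/2$ solve \eqref{eq:system} with $\delta=0$, so they equal $t_{jl}$. Let $f_j(z)\le1$ be the rate at which $j$ changes type. Then
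\[
X:=\Neff-1=\sum_{j,l}\pi_jq_{jl}\langle\one_{\{z_j\ne z_l\}}\rangle=\sum_j\pi_j\langle f_j\rangle .
\]

Fix $j$. Call an edge $il$ \emph{heavy} if $\pi_iq_{il}\ge2N\pi_j$. Let $\Omega$ be the set of configurations that agree across every heavy edge. By the first expression for $X$, we have $\langle\one_{\Omega^c}\rangle\le X/(2N\pi_j)$.

A vertex on no heavy edge has mass at most $2N^2\pi_j$, and $j$ is such a vertex. The other vertices form at most $N/2$ clusters connected by heavy edges, because there are no loops. Once the types of the clusters are given, $\pi\cdot z$ lies in an interval of length at most $2N^3\pi_j$, both before and after a change of $z_j$. Let $J\subset[0,1]$ be the union of these intervals, so that $|J|\le2N^32^{N/2}\pi_j$.

Since $\pi\cdot z^t$ is a martingale and $\Phi_J$ is convex, the generator applied to $\Phi_J(\pi\cdot z)$ is at least $\frac12\pi_j^2f_j\one_\Omega$. Inequality \eqref{eq:localtime} holds for the same reason as before. Therefore
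\[
\pi_j\langle f_j\rangle\le\frac{2|J|}{\pi_j}+\pi_j\langle\one_{\Omega^c}\rangle\le4N^32^{N/2}+\frac X{2N}.
\]
Summing over $j$ gives $X\le8N^42^{N/2}$.
\end{proof}

\begin{rem}
Tkadlec et al.\ \cite{Tkadlec} showed that death--Birth updating can raise the fixation probability of an advantageous mutant only by a limited amount. There is no conflict with Theorem \ref{th:dB}, which concerns the slope of this probability at neutrality.
\end{rem}

\section{Conclusion}

In the model of \cite{BDMR}, whether structure can replace size is decided by the learning rule. If learners sometimes average their examples, accuracy grows at most linearly with the population on every network, and structure is worth a factor of order $1/\delta$. If they copy, each additional individual can double the accuracy, and this rate of growth is optimal.

These results have limits. We optimize over networks after letting $\sigma\to0$ in Theorem \ref{th:main}, and after letting $\tau\to0$ in Theorem \ref{th:two}; we do not claim that these limits are uniform in the network. Our hierarchies use widely separated time scales, and by \eqref{eq:pibounds} any exponential gain requires exponentially unequal influences. We have not determined the exact constants in Theorem \ref{th:main}, nor whether the linear bound for $m\ge2$ survives large innovations. The best structure under a constraint on time also remains to be found.

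\begin{thebibliography}{99}

\bibitem{Allen} B.~Allen, C.~Sample, R.~Jencks, J.~Withers, P.~Steinhagen, L.~Brizuela, J.~Kolodny, D.~Parke, G.~Lippner and Y.~A.~Dementieva. Transient amplifiers of selection and reducers of fixation for death-Birth updating on graphs. \emph{PLoS Comput. Biol.} 16 (2020), e1007529.

\bibitem{Barkoczi} D.~Barkoczi and M.~Galesic. Social learning strategies modify the effect of network structure on group performance. \emph{Nat. Commun.} 7 (2016), 13109.

\bibitem{BDMR} S.~Billiard, M.~Derex, L.~Maisonneuve and T.~Rey. Convergence of knowledge in a cultural evolution model with population structure, random social learning and credibility biases. arXiv:1911.05482 (2019).

\bibitem{BoydRicherson} R.~Boyd and P.~J.~Richerson. \emph{Culture and the Evolutionary Process}. University of Chicago Press, 1985.

\bibitem{CSZ} F.~Cucker, S.~Smale and D.-X.~Zhou. Modeling language evolution. \emph{Found. Comput. Math.} 4 (2004), 315--343.

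\bibitem{DerexBoyd} M.~Derex and R.~Boyd. Partial connectivity increases cultural accumulation within groups. \emph{Proc. Natl. Acad. Sci. USA} 113 (2016), 2982--2987.

\bibitem{EK} S.~N.~Ethier and T.~G.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{Fisher} R.~A.~Fisher. \emph{The Genetical Theory of Natural Selection}. Clarendon Press, 1930.

\bibitem{FW} M.~I.~Freidlin and A.~D.~Wentzell. \emph{Random Perturbations of Dynamical Systems}, 2nd ed. Springer, 1998.

\bibitem{Fudenberg} D.~Fudenberg and L.~A.~Imhof. Imitation processes with small mutations. \emph{J. Econom. Theory} 131 (2006), 251--262.

\bibitem{Golub} B.~Golub and M.~O.~Jackson. Na\"ive learning in social networks and the wisdom of crowds. \emph{Amer. Econ. J. Microecon.} 2 (2010), 112--149.

\bibitem{Henrich} J.~Henrich. Demography and cultural evolution: how adaptive cultural processes can produce maladaptive losses---the Tasmanian case. \emph{Amer. Antiq.} 69 (2004), 197--214.

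\bibitem{Kushner} H.~J.~Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{Lande} R.~Lande. Natural selection and random genetic drift in phenotypic evolution. \emph{Evolution} 30 (1976), 314--334.

\bibitem{Owen} J.~A.~Owen and J.~M.~Horowitz. Size limits the sensitivity of kinetic schemes. \emph{Nat. Commun.} 14 (2023), 1280. arXiv:2112.07777.

\bibitem{Powell} A.~Powell, S.~Shennan and M.~G.~Thomas. Late Pleistocene demography and the appearance of modern human behavior. \emph{Science} 324 (2009), 1298--1301.

\bibitem{Sella} G.~Sella and A.~E.~Hirsh. The application of statistical physics to evolutionary biology. \emph{Proc. Natl. Acad. Sci. USA} 102 (2005), 9541--9546.

\bibitem{Sharma} N.~Sharma and A.~Traulsen. Suppressors of fixation can increase average fitness beyond amplifiers of selection. \emph{Proc. Natl. Acad. Sci. USA} 119 (2022), e2205424119.

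\bibitem{Svoboda} J.~Svoboda, S.~Joshi, J.~Tkadlec and K.~Chatterjee. Amplifiers of selection for the Moran process with both Birth-death and death-Birth updating. arXiv:2401.14914 (2024).

\bibitem{Tkadlec} J.~Tkadlec, A.~Pavlogiannis, K.~Chatterjee and M.~A.~Nowak. Limits on amplifiers of natural selection under death-Birth updating. \emph{PLoS Comput. Biol.} 16 (2020), e1007494.

\end{thebibliography}

\end{document}
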